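\documentclass[notitlepage,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Superexponential relaxation of Active Brownian Particles:\\
A cubic law at generic trap stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known exact shortcuts for a two-dimensional Active Brownian Particle in a
harmonic trap join steady states of equal stiffness and nonzero activity. We ask
how fast an active steady state can be approached from any other steady state.
For every target stiffness $\kappa_0$ outside a set of Hausdorff dimension zero
(which contains the rationals), we prove that an arbitrarily weak modulation of
the controls makes the joint law of position and orientation converge as
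$e^{-ct^3}$, with $c=0.94\,\kappa_0^2/(6\pi^2)$ in rescaled units. For small
stiffness steps the prefactor can be taken proportional to the step, and under
this requirement no protocol achieves $c>\kappa_0^2/(6\pi^2)$. Some values of
$\kappa_0$ must be excluded: at $\kappa_0=9$, no change of stiffness that keeps
the state near the target converges faster than $e^{-36t}$.
\end{abstract}

\maketitle

\textit{Introduction --- }
A passive particle in a harmonic trap can be driven in finite time between
equilibrium states of different stiffness, because only one variance has to be
adjusted~\cite{ESE}. The steady state of an Active Brownian Particle (ABP) is
not Gaussian~\cite{Malakar}, and infinitely many moments must then be matched
with two controls, the stiffness and the activity. Baldovin, Gu\'ery-Odelin and
Trizac nevertheless found a family of exact protocols~\cite{BGT}, which Frim and
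DeWeese extended to run-and-tumble particles~\cite{Frim}. These protocols
multiply the activity by a positive factor and return to the initial stiffness.
They cannot change the trap, nor start from thermal equilibrium.

Other transformations of active particles have been obtained for a Gaussian
model of propulsion~\cite{Olsen}, and by expansions in slow driving~\cite{BM} or
short persistence~\cite{Cheng}. Casert and Whitelam found numerically that the
target of Ref.~\cite{BGT} can be reached, within sampling accuracy, about three
times faster than by the exact protocol~\cite{Casert}. This raises the question
of what accuracy costs. After a sudden quench, each additional digit takes a
fixed time. Can a single protocol do qualitatively better when the stiffness has
to change, and by how much?

For parabolic equations with one multiplicative control, superexponential
convergence was proved in Ref.~\cite{ACU} under a gap condition, which forces
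the $j$-th relaxation rate to grow at least as $j^2$. For the trapped ABP it
grows as $j^{2/3}$. The sum of the inverse rates then diverges, a classical
obstruction to finite-time control of the linearized equation~\cite{Micu}.

In this Letter we show that, for generic target stiffness, accuracy
$\varepsilon$ is reached in a time $O([\ln(1/\varepsilon)]^{1/3})$. Among
protocols whose error is proportional to the stiffness step, this exponent is
optimal, and we determine the best decay constant within $6\%$. We also exhibit
a resonant stiffness at which the speed-up is lost. The proofs are given in the
Supplemental Material (SM).

\textit{Model --- }
In the units of Ref.~\cite{BGT}, the position $\mathbf r$ and the orientation
$\theta$ obey
\begin{equation}\label{eq:lang}
\dot{\mathbf r}=\lambda(t)\,\widehat{\mathbf e}(\theta)-\kappa(t)\,\mathbf r
+\sqrt2\,\boldsymbol\xi_r,\qquad \dot\theta=\sqrt2\,\xi_\theta ,
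\end{equation}
with $\widehat{\mathbf e}(\theta)=(\cos\theta,\sin\theta)$ and independent unit
white noises. A \emph{protocol} is a pair of deterministic, locally bounded,
measurable functions $\kappa(t),\lambda(t)$ on $t\ge0$. The particle starts in
the steady state with parameters $\kappa_i>0$, $\lambda_i\ge0$. The target is
the steady state $P_0$ with parameters $\kappa_0>0$, $\lambda_0>0$. We measure
the error of the density $P(\mathbf r,\theta,t)$ by
\begin{equation}
d(t)^2=\int\frac{(P-P_0)^2}{P_{eq}}\,d^2r\,d\theta,\qquad
P_{eq}=\frac{\kappa_0}{4\pi^2}\,e^{-\kappa_0r^2/2}.
\end{equation}
By the Cauchy--Schwarz inequality, $\int|P-P_0|\le d$.

Let $z=(r_x+ir_y)e^{-i\theta}$ be the position in the frame of the particle. We
define moments $M_{ab}$ by
\begin{equation}\label{eq:gen}
M=\sum_{a,b\ge0}M_{ab}\,\alpha^a\beta^b
=\av{e^{(\alpha z+\beta\bar z)/\lambda_0}}e^{-2\alpha\beta/(\kappa_0\lambda_0^2)},
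\end{equation}
and write $m=a+b$ for the degree and $l=a-b$. The density is invariant under
rotations and reflections, so $M_{ab}=M_{ba}$ is real. Let $M^0$ be the value of
$M$ in the target and set $y=M-M^0$. The $M_{ab}$ are averages of the complex
Hermite polynomials of $P_{eq}$, and Parseval's identity gives
\begin{equation}\label{eq:pars}
d^2=\sum_{a,b}a!\,b!\,(\kappa_0\lambda_0^2/2)^{m}\,y_{ab}^2 .
\end{equation}
Let $N$ and $L$ multiply $M_{ab}$ by $m$ and by $l$. Let $V$ and $U$ multiply the
series $M$ by $\alpha+\beta$ and by $\alpha\beta$. With
$\lambda=\lambda_0(1+\delta)$, It\^o's formula yields the triangular hierarchy
\begin{equation}\label{eq:hier}
\dot M=AM+\delta\,VM-(\kappa-\kappa_0)\Big(N+\frac{4U}{\kappa_0\lambda_0^2}\Big)M,
\qquad A=-\kappa_0N-L^2+V .
\end{equation}
In particular $AM^0=0$. The relaxation rates are
$\omega_{ab}=\kappa_0m+l^2$~\cite{Malakar,Caraglio}. By symmetry the independent
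\emph{modes} are the pairs $j=(a,b)\ne(0,0)$ with $a\ge b$. Summing first over
$b$ at fixed $l$, the number of modes with $\omega_j\le\omega$ is
\begin{equation}\label{eq:count}
n(\omega)=\nu\,\omega^{3/2}+O(\omega),\qquad \nu=\frac1{3\kappa_0}.
\end{equation}

\textit{Cubic law --- }
Lemma~\ref{lem:g} of the SM defines a set of \emph{resonant} values of
$\kappa_0$. This set does not depend on $\lambda_0$, contains the rationals, and
has Hausdorff dimension zero. Almost every stiffness is therefore nonresonant.
Put
\begin{equation}
c_+=\frac{\kappa_0^2}{6\pi^2},\qquad c_-=4(\sqrt5-2)\,c_+=0.944\ldots\,c_+ .
\end{equation}

\begin{theorem}\label{thm:up}
Let $\kappa_0$ be nonresonant and $0<c<c_-$.

(a) For every initial steady state and every neighborhood of
$(\kappa_0,\lambda_0)$, some protocol with values in that neighborhood gives
$d(t)\le e^{-ct^3}$ for all large $t$.

(b) There is a constant $K$ such that, for all $(\kappa_i,\lambda_i)$ close
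enough to $(\kappa_0,\lambda_0)$, this protocol can be chosen to satisfy
\begin{equation}\label{eq:lip}
d(t)\le K\big(|\kappa_i-\kappa_0|+|\lambda_i-\lambda_0|\big)\,e^{-ct^3}
\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

Part (a) covers stiffness changes of any size, as well as the activation of a
passive particle. After a preparation of finite duration, the stiffness stays at
$\kappa_0$ and only the activity is modulated.

To first order, mode $j$ is canceled when $\int\delta(t)e^{\omega_jt}dt$ takes a
prescribed value. The Laplace transform of $\delta$ must thus interpolate data
at all the rates. By Eq.~\eqref{eq:count} this calls for an entire function of
order $3/2$, and $t^3$ is the Legendre transform of $\omega^{3/2}$. The scheme
works only if the activity couples strongly enough to every mode. The couplings
are alternating sums with large cancellations. We bound them from below by
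recognizing the moment recursion as that of Whittaker vectors of the affine Lie
algebra $\widehat{\mathfrak{sl}}_2$~\cite{Etingof,Braverman}.

\textit{Speed limit --- }
Estimate~\eqref{eq:lip} cannot be improved by much, even with both controls
acting at all times and with arbitrary amplitude.

\begin{theorem}\label{thm:low}
Let $\kappa_0$ be nonresonant and $\lambda_i=\lambda_0$. Suppose that, along a
sequence $\kappa_i\to\kappa_0$ with $\kappa_i\ne\kappa_0$, there are protocols
satisfying Eq.~\eqref{eq:lip} with common constants $K$ and $c$. Then
$c\le c_+$.
\end{theorem}

In terms of the mobility $\mu$, the target stiffness $k$, the rotational
diffusivity $D_\theta$ and the physical time $\tau$, the limiting decay is
\begin{equation}
e^{-c_+t^3}=\exp\Big[-\frac{(\mu k)^2D_\theta\,\tau^3}{6\pi^2}\Big].
\end{equation}
It depends neither on the propulsion speed nor on the translational diffusivity.

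\textit{Resonances --- }
At rational $\kappa_0$, different modes share the same rate. For instance
$\omega_{22}=\omega_{30}=36$ when $\kappa_0=9$. One combination of these two
modes does not respond to the controls at first order, and its second-order
response has a definite sign.

\begin{theorem}\label{thm:res}
Let $\kappa_0=9$ and $\lambda_0>0$. There is $d_0>0$ with the following
property. If $\kappa_i\neq9$ and a protocol keeps $d(t)\le d_0$ for all $t\ge0$,
then $\limsup_{t\to\infty}e^{36t}d(t)>0$.
\end{theorem}

Both parts of Theorem~\ref{thm:up} therefore fail at $\kappa_0=9$, although they
hold for almost every nearby stiffness.

\textit{Conclusions --- }
For almost every target stiffness, a weak open-loop modulation brings the whole
distribution of a trapped ABP from any steady state to a given active one with
error $e^{-ct^3}$. The exponent reflects the density of relaxation modes, and
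the effect depends on the arithmetic of the ratio $\mu k/D_\theta$.

Several questions remain. We have not closed the gap between $c_-$ and $c_+$,
which in our proof is the cost of canceling the quadratic response.
Theorem~\ref{thm:low} concerns errors proportional to the step at all times. It
does not exclude faster decay after a larger excursion, or better accuracy at
one prescribed deadline. Finally, the results are asymptotic and the prefactors
are not uniform in $\kappa_0$. Estimating them near a resonance would be needed
to assess the gain at experimental accuracy.

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\textbf{Outline:} Section~\ref{sec:g} bounds the coupling of the activity to each
mode. Section~\ref{sec:q} constructs pulses that act on a single mode.
Theorems~\ref{thm:up}, \ref{thm:low} and~\ref{thm:res} are proved in
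Sections~\ref{sec:up}, \ref{sec:low} and~\ref{sec:res}. The letter $C$ denotes
constants that may depend on the target and on fixed auxiliary parameters, but
not on the mode or on time. Entries with a negative index are zero.

\section{Modes and couplings}\label{sec:g}

Define rational functions $J_{ik}(x_1,x_2)$ by $J_{00}=1$ and
\begin{equation}\label{eq:J}
Q_{ik}J_{ik}=J_{i-1,k}+J_{i,k-1},\qquad Q_{ik}=(i-k)^2+ix_1+kx_2 .
\end{equation}
Thus $J_{ik}$ is a sum over monotone lattice paths from $(0,0)$ to $(i,k)$, each
weighted by the product of $1/Q$ over its nonzero vertices. The equation
$AM^0=0$ gives $M^0_{ab}=J_{ab}(\kappa_0,\kappa_0)$, which is the moment
recursion of Ref.~\cite{GDL}. Moreover
$\omega_{a-i,b-k}-\omega_{ab}=Q_{ik}(-\kappa_0-2l,-\kappa_0+2l)$. For irrational
$\kappa_0$ the linear form
\begin{equation}
\ell_{ab}(y)=\sum_{i\le a,\;k\le b}J_{ik}(-\kappa_0-2l,-\kappa_0+2l)\,y_{a-i,b-k}
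\end{equation}
is therefore well defined and satisfies $\ell_{ab}(Ay)=-\omega_{ab}\ell_{ab}(y)$.
The coupling of the activity to this mode is $g_{ab}=\ell_{ab}(VM^0)$, a rational
function of $\kappa_0$.

\begin{lemma}\label{lem:g}
There is a set $\mathcal R\subset(0,\infty)$ of Hausdorff dimension zero,
containing the positive rationals, such that for $\kappa_0\notin\mathcal R$ and
every mode $(a,b)$ of degree $m$,
\begin{equation}\label{eq:dioph}
|g_{ab}|\ge e^{-Cm\ln^2(m+1)},\qquad
|\omega_{ab}-\omega_{a'b'}|\ge(m+1)^{-C}\quad\text{if }a'+b'<m .
\end{equation}
\end{lemma}

The resonant stiffnesses are the elements of the set $\mathcal R$ built in
Step 4.

\begin{proof}
\emph{Step 1: most poles of $J$ cancel.} Call $(i,k)$ admissible if it is a
positive integer multiple of $(1,1)$, $(n,n+1)$ or $(n+1,n)$ for some $n\ge0$. We
claim that the poles of the functions $J$ lie on lines $Q_{ik}=0$ with $(i,k)$
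admissible. We use the standard Whittaker vector
construction~\cite{Etingof,Braverman}. A related link between imaginary
exponential functionals and Whittaker functions appears in Ref.~\cite{OConnell}.

The simple roots of $\widehat{\mathfrak{sl}}_2$ satisfy
$(\alpha_1,\alpha_1)=(\alpha_2,\alpha_2)=-(\alpha_1,\alpha_2)=2$. The multiples of
its positive roots are the $\gamma=i\alpha_1+k\alpha_2$ with $(i,k)$ admissible.
Let $\rho$ be the Weyl vector, and take the Verma module with highest vector
$v_\Lambda$, where $(\Lambda+\rho,\alpha_s)=-x_s$ for $s=1,2$. Then
\[
2Q_{ik}=(\gamma,\gamma)-2(\Lambda+\rho,\gamma).
\]
The Kac--Kazhdan theorem~\cite{KK} states that the contravariant form on the
weight space $\Lambda-\gamma$ is nondegenerate unless
$2(\Lambda+\rho,\gamma')=n(\gamma',\gamma')$ for a positive root $\gamma'$ and an
integer $n\ge1$ with $n\gamma'\le\gamma$. This condition says that an admissible
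$Q$ vanishes.

Let $e_s,f_s$ be the Chevalley generators. Away from the admissible lines, define
$w_\gamma$ of weight $\Lambda-\gamma$ by
$\langle w_\gamma,f_{s_1}\cdots f_{s_n}v_\Lambda\rangle=1$ for all monomials of
that weight. This is consistent, because $f_1,f_2\mapsto1$ defines a character of
the subalgebra they generate. We have $e_sw_\gamma=w_{\gamma-\alpha_s}$, so all
commutators of the $e_s$ annihilate $w_\gamma$. The Casimir operator acts on the
module as the scalar $(\Lambda+2\rho,\Lambda)$ (Ref.~\cite{Kac}, Chap.~2).
Applied to $w_\gamma$, it gives
\[
Q_{ik}w_\gamma+f_1w_{\gamma-\alpha_1}+f_2w_{\gamma-\alpha_2}=0 .
\]
Pairing with $w_\gamma$ and comparing with Eq.~\eqref{eq:J}, we get
$J_{ik}=(-1)^{i+k}\langle w_\gamma,w_\gamma\rangle$. The right side is regular
wherever the form is nondegenerate, which proves the claim.

\emph{Step 2: an integer numerator of low degree.} Each $Q_{ik}$ equals
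$\gcd(i,k)$ times a primitive integer polynomial. Since $\gcd(i,k)$ divides
$i+k$, the product of these integers along a path of length at most $m$ divides
$m!$. For $i=k$ the primitive part is $x_1+x_2$. For $i\ne k$ the primitive parts
are pairwise nonproportional and have nonzero constant term.

Let $\mathcal D_m$ be $(x_1+x_2)^m$ times the product of the primitive parts with
$(i,k)$ admissible, $i\neq k$ and $i+k\le m$. Its degree is at most
$m+2\sum_{n\le m}m/n\le Cm\ln(m+1)$. By the path expansion, Step 1 and Gauss's
lemma, $m!\,\mathcal D_mJ_{ik}\in\mathbb Z[x_1,x_2]$ for $i+k\le m$. Writing
$\kappa$ for $\kappa_0$ regarded as a variable, we obtain
\begin{equation}\label{eq:num}
g_{ab}=\frac{\mathcal N_{ab}(\kappa)}
{m!^2\,\mathcal D_m(\kappa,\kappa)\,\mathcal D_m(-\kappa-2l,-\kappa+2l)},
\qquad \mathcal N_{ab}\in\mathbb Z[\kappa].
\end{equation}
As $g_{ab}$ is bounded for $\kappa\to\infty$, the degree of $\mathcal N_{ab}$ is
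at most $Cm\ln(m+1)$.

\emph{Step 3: $\mathcal N_{ab}$ is not the zero polynomial.} With rising
factorials, $J_{i0}=1/[i!\,(x_1+1)_i]$. The Chu--Vandermonde identity can be
written
\[
\sum_{i+k=n}\frac1{i!\,k!\,(p)_i(q)_k}=\frac{(p+q+n-1)_n}{n!\,(p)_n(q)_n}.
\]
Taking $n=a-1$, $p=1-\kappa-2a$ and $q=\kappa+1$ gives
\begin{equation}
g_{a0}=\frac{a}{(\kappa+1)_{a-1}\,(\kappa+a+1)_{a-1}}>0\qquad(\kappa>0).
\end{equation}

Now let $a\ge b\ge1$ and $\kappa_*=a+l$. Take $(a',b')\ne(a,b)$ with $a'\le a$ and
$b'\le b$. At $\kappa=\kappa_*$,
\[
\omega_{ab}-\omega_{a'b'}=(a+l)(m-m')-(|l'|-l)(|l'|+l).
\]
Since $|l'|-l\le m-m'$ and $|l'|\le a$, this vanishes exactly at $(a',b')=(a,0)$,
and also at $(0,a)$ if $a=b$. A single monotone path joins $(a,b)$ to $(a,0)$,
and no path contains both $(a,0)$ and $(0,a)$. Hence $\ell_{ab}$ has a simple
pole at $\kappa_*$. Its residue is a nonzero multiple of $\ell_{a0}$, or of
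$\ell_{a0}+\ell_{0a}$ if $a=b$. Since $M^0$ is regular and symmetric at
$\kappa_*$, the residue of $g_{ab}$ is a nonzero multiple of
$g_{a0}(\kappa_*)>0$.

\emph{Step 4: the resonant set.} Let $\mathcal Z_m$ consist of the complex roots
of the $\mathcal N_{ab}$ with $a+b\le m$, and of the fractions $p/q$ with
$1\le q\le m$ and $|p|\le m^2$. It has $O(m^4)$ elements. Let $\mathcal R$ be the
set of $\kappa_0>0$ for which there is no $C$ such that
\[
\operatorname{dist}(\kappa_0,\mathcal Z_m)\ge(m+1)^{-C}\qquad\text{for all }m\ge1 .
\]
Apart from the countable set $\bigcup_m\mathcal Z_m$, a point of $\mathcal R$
violates this inequality for infinitely many $m$, whatever $C$ is. Covering by
intervals gives $\dim\mathcal R\le5/C$ for every $C$, so $\dim\mathcal R=0$.

Let $\kappa_0\notin\mathcal R$. The fractions give the second bound in
Eq.~\eqref{eq:dioph}. The leading coefficient of $\mathcal N_{ab}$ is a nonzero
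integer, so $|\mathcal N_{ab}(\kappa_0)|\ge(m+1)^{-C\deg\mathcal N_{ab}}$. The
denominator in Eq.~\eqref{eq:num} has modulus at most $e^{Cm\ln^2(m+1)}$. This
proves the first bound.
\end{proof}

In Sections~\ref{sec:q}--\ref{sec:low}, $\kappa_0$ is nonresonant. Distinct modes
of equal degree have rates differing by at least $1$, and
$m\le\omega_j/\kappa_0$. Lemma~\ref{lem:g} thus implies
\begin{equation}\label{eq:sep}
|\omega_j-\omega_k|\ge(2+\omega_j)^{-C}\qquad(j\ne k).
\end{equation}

\section{Pulses acting on a single mode}\label{sec:q}

Let $\sigma(c)=2/\sqrt{27c}$, so that for $\omega,t\ge0$
\begin{equation}\label{eq:leg}
\max_{t\ge0}(\omega t-ct^3)=\sigma(c)\,\omega^{3/2},\qquad
\min_{\omega\ge0}\big(\sigma(c)\,\omega^{3/2}-\omega t\big)=-ct^3 .
\end{equation}
For $p=\cos\varphi_0$ with $0<\varphi_0<\pi/2$, define $\sigma_p$, $h_p$ and $c_p$
by
\begin{equation}\label{eq:par}
\sigma_p\sqrt{\frac{p(1-p)}2}=\pi\nu,\qquad
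h_p=\sigma_p\sqrt{\frac{p(1+p)}2},\qquad
c_p=4p(1-p)\,c_+ .
\end{equation}
Then $\sigma(c_p)=\sigma_p$.

\begin{lemma}\label{lem:q}
Let $0<c'<c_p$ and $0<h<h_p$. There are real continuous functions $q_j$ on
$[0,\infty)$ such that
\begin{equation}
\int_0^\infty q_j(t)\,e^{\omega_kt}\,dt=\delta_{jk},\qquad
|q_j(t)|\le C\,e^{-h\omega_j^{3/2}-c't^3}.
\end{equation}
\end{lemma}

\begin{proof}
We construct the Laplace transform of $q_j$ by solving a weighted $\bar\partial$
equation. Write $\zeta=|\zeta|e^{i\varphi}$ and $x=\max(\re\zeta,0)$.

\emph{Step 1: a homogeneous weight.} Set
\[
\Phi_0(\zeta)=
\begin{cases}
h_p\re\zeta^{3/2}+\pi\nu\,|\im\zeta^{3/2}|, & |\varphi|\le\varphi_0,\\
\sigma_p\,x^{3/2}, & \text{otherwise.}
\end{cases}
\]
The first expression equals
$\sigma_p\sqrt p\,|\zeta|^{3/2}\cos[(3|\varphi|-\varphi_0)/2]$. The two
expressions and their gradients agree on $|\varphi|=\varphi_0$. Each is
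subharmonic, so $\Phi_0$ is subharmonic.

On the arc $|\zeta|=1$, $0\le\varphi\le\varphi_0$, the difference
$k(\varphi)=\sigma_px^{3/2}-\Phi_0$ satisfies
$k''+\frac94k=\frac34\sigma_p\cos^{-1/2}\varphi>0$ and
$k(\varphi_0)=k'(\varphi_0)=0$. As $\varphi_0<2\pi/3$, variation of constants
gives $k\ge0$. Hence $\Phi_0\le\sigma_px^{3/2}$ everywhere.

\emph{Step 2: the canonical product.} Let
\[
\Pi(\zeta)=\prod_j\Big(1-\frac{\zeta}{\omega_j}\Big)e^{\zeta/\omega_j},\qquad
E=\ln|\Pi|-\pi\nu|\im\zeta^{3/2}|\quad(\re\zeta>0).
\]
Integrate by parts and use
$\int_0^\infty\omega^{-1/2}(\omega-\zeta)^{-1}d\omega=\pi(-\zeta)^{-1/2}$. For
nonreal $\zeta$ this gives
\[
E(\zeta)=-\re\Big[\zeta^2\int_0^\infty
\frac{n(\omega)-\nu\omega^{3/2}}{\omega^2(\omega-\zeta)}\,d\omega\Big].
\]
The numerator is bounded in modulus by $C\min(\omega,\omega^{3/2})$. Splitting
the integral at $|\zeta|/2$ and $2|\zeta|$ yields
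\begin{equation}\label{eq:E}
|E(\zeta)|\le C(1+|\zeta|)\ln(2+|\zeta|)\qquad(|\im\zeta|\ge1).
\end{equation}
Since $|\Pi|$ increases with $|\im\zeta|$, the same expression bounds $E$ from
above when $|\im\zeta|<1$.

By Eq.~\eqref{eq:sep}, we can choose radii $r_j=(2+\omega_j)^{-C}$ such that no
other rate lies within $3r_j$ of $\omega_j$. A unit interval near $\omega$
contains $O(1+\sqrt\omega)$ rates. On the annulus
$r_j\le|\zeta-\omega_j|\le2r_j$ we therefore have
\begin{equation}\label{eq:Pilow}
\ln|\Pi(\zeta)|\ge\ln|\Pi(\re\zeta+i)|
-\frac12\sum_k\ln\big(1+|\zeta-\omega_k|^{-2}\big)
\ge-C\omega_j\ln(2+\omega_j).
\end{equation}

\emph{Step 3: a weight singular at the rates.} Let $\omega_*$ be the smallest
rate. Let $0\le\psi\le1$ be the product of a smooth radial and a smooth angular
cutoff. We take it supported in $\{|\varphi|<\varphi_0,\ |\zeta|>\omega_*/3\}$ and
equal to $1$ on $\{|\varphi|\le\varphi_0/2,\ |\zeta|\ge\omega_*/2\}$. Increasing
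the exponent in $r_j$, we may assume that $\psi=1$ on all the annuli. For
$\epsilon>0$ put
\[
\Phi=\Phi_0+\psi E+\epsilon x^{3/2}+K_0\ln(1+|\zeta|^2).
\]
In the sector $|\varphi|<\varphi_0$,
\[
\Phi_0+\psi E=h_p\re\zeta^{3/2}+(1-\psi)\,\pi\nu|\im\zeta^{3/2}|+\psi\ln|\Pi| .
\]
The Laplacian of $\Phi_0+\psi E$ is thus a positive measure plus locally bounded
terms containing derivatives of $\psi$. For large $|\zeta|$ these terms are
supported in closed subsectors of $0<|\varphi|<\varphi_0$, where $E$ is harmonic.
By Eq.~\eqref{eq:E} and the gradient estimate for harmonic functions, they are
$O(|\zeta|^{-1}\ln|\zeta|)$. Outside a compact set they are dominated by
$\Delta(\epsilon x^{3/2})=\frac34\epsilon x^{-1/2}$. Hence $\Phi$ is subharmonic
if $K_0$ is large. By Steps 1 and 2,
\begin{align}
\Phi&\le(\sigma_p+2\epsilon)x^{3/2}+K_0\ln(1+|\zeta|^2)+C
&&\text{on }\mathbb C,\label{eq:Phiup}\\
\Phi&\ge h_p\omega_j^{3/2}-C\omega_j\ln(2+\omega_j)
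&&\text{on the $j$-th annulus.}\label{eq:Philow}
\end{align}

\emph{Step 4: interpolation.} Let $b_j$ be a smooth function with values in
$[0,1]$, equal to $1$ for $|\zeta-\omega_j|\le r_j$ and to $0$ for
$|\zeta-\omega_j|\ge2r_j$, with $|\nabla b_j|\le C/r_j$. H\"ormander's theorem
(Ref.~\cite{Hormander}, Theorem 4.4.2) applies to any subharmonic weight. It
provides $v_j$ with $\bar\partial v_j=\bar\partial b_j$ and
\[
\int\frac{|v_j|^2e^{-2\Phi}}{(1+|\zeta|^2)^2}
\le\int|\bar\partial b_j|^2e^{-2\Phi}.
\]
By Eq.~\eqref{eq:Philow} the right side is at most $Ce^{-2h\omega_j^{3/2}}$.

Near each $\omega_k$, $v_j$ is holomorphic and $e^{-2\Phi}$ is comparable to
$|\zeta-\omega_k|^{-2}$, which is not integrable. Thus $v_j(\omega_k)=0$, and the
entire function $F_j=b_j-v_j$ satisfies $F_j(\omega_k)=\delta_{jk}$. The mean
value inequality on unit discs and Eq.~\eqref{eq:Phiup} give
\[
|F_j(\zeta)|\le C(1+|\zeta|)^{2K_0+2}\,
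e^{-h\omega_j^{3/2}+(\sigma_p+3\epsilon)x^{3/2}}.
\]
The contribution of $b_j$ obeys this bound because $h<\sigma_p$.

Multiply $F_j$ by $S(\zeta)/S(\omega_j)$, where
$S(\zeta)=[(e^\zeta-1)/\zeta]^{K_1}$ and $K_1\ge2K_0+4$ is an integer. Since
$S(\omega_j)\ge1$, the new $F_j$ has the same values at the rates and satisfies
\[
|F_j(\zeta)|\le C(1+|\zeta|)^{-2}\,
e^{-h\omega_j^{3/2}+(\sigma_p+4\epsilon)x^{3/2}}.
\]
Choose $\epsilon$ so that $\sigma_p+4\epsilon=\sigma(c')$, and set
$q_j(t)=(2\pi i)^{-1}\int F_j(\zeta)e^{-\zeta t}d\zeta$ along any vertical line.
Moving the line to the left shows that $q_j(t)=0$ for $t<0$. For $t\ge0$, the
best line in Eq.~\eqref{eq:leg} gives the stated bound. Fourier inversion gives
$\int q_je^{\zeta t}dt=F_j(\zeta)$. Finally, replace $q_j$ by its real part.
\end{proof}

\section{Proof of Theorem~\ref{thm:up}}\label{sec:up}

We combine the moment method~\cite{FR} with the treatment of the nonlinearity as
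a decaying source~\cite{LTT}.

\subsection{Constants and norms}

Write $\bar c<c_-$ for the constant in the statement. The root
$p_*=(\sqrt5-1)/2$ of $p(1+p)=1$ satisfies $c_{p_*}=c_-$. Fix $p>p_*$ with
$c_p>\bar c$. By Eq.~\eqref{eq:par}, $h_p>\sigma_p/\sqrt2=\sigma(2c_p)$. We can
therefore choose $c$, $c'$ and $h$ with
\begin{equation}\label{eq:choice}
\bar c<c<c'<c_p<2c,\qquad \sigma(2c)<h<h_p .
\end{equation}

Deviations and sources are real symmetric arrays whose $(0,0)$ entry vanishes.
Put
\[
|y|_m=(\kappa_0/2)^m\max_{a+b=m}a!\,b!\,|y_{ab}|,\qquad \|y\|=\sup_m|y|_m .
\]
The definition of $V$ and Eq.~\eqref{eq:pars} give
\begin{equation}\label{eq:V}
|Vy|_m\le\tfrac12\kappa_0m\,|y|_{m-1},\qquad d\le e^{2\lambda_0^2/\kappa_0}\|y\| .
\end{equation}
The first inequality holds for any array. With $AM^0=0$ and
$\omega_{ab}\ge\kappa_0m$ it gives $|M^0|_m\le2^{-m}$.

The map $y\mapsto(\ell_{ab}(y))$ is the identity plus a part that strictly raises
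the degree. By the path expansion and Lemma~\ref{lem:g}, its entries between
degrees $m''<m'\le m$ are bounded by $[2(m+1)^C]^{m'-m''}$. Its inverse is given
by a Neumann series, in which at most $(m+2)^m$ chains of indices contribute to
a given entry of degree $m$. Hence
\begin{equation}\label{eq:equiv}
\max_{m'\le m}|y|_{m'}\ \text{ and }\ \max_{\deg j\le m}|\ell_j(y)|
\ \text{ agree up to a factor }e^{Cm\ln(m+1)} .
\end{equation}

\subsection{The linear problem with a source}

\begin{lemma}\label{lem:lin}
Suppose that $\|y^{\rm in}\|\le B$, and that $f$ has continuous entries with
$|f(t)|_m\le Bm\,e^{-2ct^3}$. There is a continuous solution $(\delta,y)$ of
\[
\dot y=Ay+\delta\,VM^0+f,\qquad y(0)=y^{\rm in},
\]
depending linearly on $(y^{\rm in},f)$, with
$|\delta(t)|+\|y(t)\|\le CBe^{-ct^3}$.
\end{lemma}

\begin{proof}
Take
\begin{equation}\label{eq:delta}
\delta(t)=-\sum_j\frac{q_j(t)}{g_j}
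\Big[\ell_j(y^{\rm in})+\int_0^\infty e^{\omega_js}\ell_j(f(s))\,ds\Big].
\end{equation}
Recall that $m\le\omega_j/\kappa_0$. By Eqs.~\eqref{eq:dioph}, \eqref{eq:leg}
and~\eqref{eq:equiv}, the bracket divided by $g_j$ has modulus at most
\[
CB\exp\big[\sigma(2c)\,\omega_j^{3/2}+C\omega_j\ln^2(2+\omega_j)\big].
\]
Since $h>\sigma(2c)$, the series converges absolutely and
$|\delta(t)|\le CBe^{-c't^3}$. The total forcing $\tilde f=\delta VM^0+f$ then
satisfies $|\tilde f(t)|_m\le CBm\,e^{-c't^3}$.

Let $y$ solve the triangular system, and put $Y_j=\ell_j(y)$. By
Lemma~\ref{lem:q} and the choice of $\delta$,
\[
Y_j(t)=e^{-\omega_jt}\Big[Y_j(0)+\int_0^te^{\omega_js}\ell_j(\tilde f)\,ds\Big]
=-e^{-\omega_jt}\int_t^\infty e^{\omega_js}\ell_j(\tilde f)\,ds .
\]
If $\omega_j\ge3c't^2$, use the first expression: the function
$\omega_js-c's^3$ increases on $[0,t]$. Otherwise use the second, with
$\omega_j(s-t)-c's^3\le-c't^3-c'(s-t)^3$ for $s\ge t$. In both cases
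Eq.~\eqref{eq:equiv} leads to
\begin{equation}\label{eq:lowdeg}
|y(t)|_m\le CB\,e^{Cm\ln(m+1)}(1+t)\,e^{-c't^3}.
\end{equation}

For high degrees we use dissipation. Fix $T\ge0$, and set
\[
m_0=1+\lceil12c'T^2/\kappa_0\rceil,\qquad S_m=\sup_{t\le T}e^{c't^3}|y(t)|_m .
\]
For $m>m_0$ and $0\le s\le t\le T$ we have
$c'(t^3-s^3)\le\kappa_0m(t-s)/4$. Duhamel's formula, with
$\omega_{ab}\ge\kappa_0m$ and Eq.~\eqref{eq:V}, gives
\[
S_m\le B+\frac4{3\kappa_0m}\Big(\frac{\kappa_0m}2S_{m-1}+CBm\Big)
\le\frac23S_{m-1}+CB .
\]
So $S_m\le S_{m_0}+CB$ for all $m>m_0$. Using Eq.~\eqref{eq:lowdeg} for
$m\le m_0$, we conclude that
\[
\|y(T)\|\le CB\exp\big[-c'T^3+C(1+T^2)\ln(2+T)\big]\le CBe^{-cT^3}.\qedhere
\]
\end{proof}

\subsection{The nonlinear problem}

At constant stiffness $\kappa_0$, Eq.~\eqref{eq:hier} reads
$\dot y=Ay+\delta VM^0+\delta Vy$. Consider the Banach space of pairs
$(\delta,y)$ with continuous entries and finite norm
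$\sup_te^{ct^3}(|\delta|+\|y\|)$. Send such a pair to the solution given by
Lemma~\ref{lem:lin} for $f=\delta Vy$. By Eq.~\eqref{eq:V}, this map is a
constant of norm at most $C\|y^{\rm in}\|$ plus a bounded quadratic map. For
small $\|y^{\rm in}\|$ it is a contraction of the ball of radius
$2C\|y^{\rm in}\|$.

The hierarchy is triangular, so it has a unique solution for given $\delta$. The
fixed point therefore describes the true moments under the activity
$\lambda_0(1+\delta)$, and
\begin{equation}\label{eq:local}
|\delta(t)|+d(t)\le C\|y^{\rm in}\|\,e^{-ct^3}.
\end{equation}

\subsection{Preparation}

It remains to make $\|y^{\rm in}\|$ small. Decompose
$\mathbf r=\mathbf X+\mathbf G$, where
\[
\dot{\mathbf X}=\lambda\widehat{\mathbf e}(\theta)-\kappa\mathbf X,\qquad
\mathbf X(0)=\lambda_i\int_0^\infty e^{-\kappa_it'}\,
\widehat{\mathbf e}(\theta(-t'))\,dt' .
\]
The vector $\mathbf G$ is centered, Gaussian and independent of the orientation
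process. Its variance $s$ per component obeys $\dot s=2-2\kappa s$, with
$s(0)=1/\kappa_i$. Let $\mathbf X^0$ be the stationary process with the target
parameters and the same orientation, so that
$|\mathbf X^0|\le\lambda_0/\kappa_0$. Put
\[
\eta(t)=\operatorname{ess\,sup}|\mathbf X-\mathbf X^0|+|s-1/\kappa_0| .
\]
The value $\eta(0)$ is finite. Near the target it is
$O(|\kappa_i-\kappa_0|+|\lambda_i-\lambda_0|)$. A Gaussian density with bounded
mean and variance near $1/\kappa_0$ is a Lipschitz function of these parameters
in the norm defining $d$. Averaging over the orientation history gives
\begin{equation}\label{eq:deta}
d(t)\le C\eta(t)\qquad\text{whenever $\eta(t)$ is small.}
\end{equation}

First hold the controls at $(\kappa_0,\lambda_0)$ until a time $t_0$. Then
$\eta_0:=\eta(t_0)\le e^{-\kappa_0t_0}\eta(0)$ is as small as we wish. During one
more unit of time, keep $\lambda=\lambda_0$ and move $s$ linearly to
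$1/\kappa_0$ with the stiffness $\kappa=(2-\dot s)/(2s)$, following
Ref.~\cite{ESE}. On this interval $\kappa-\kappa_0$ and $\eta$ are $O(\eta_0)$.

At time $t_0+1$ the Gaussian factors in Eq.~\eqref{eq:gen} cancel. Thus
$a!\,b!\,M_{ab}=\av{Z^a\bar Z^b}$, where $Z=(X_x+iX_y)e^{-i\theta}/\lambda_0$. For
small $\eta_0$ we have $|Z|\le3/(2\kappa_0)$. It follows that
$|y|_m\le C\eta_0\,m\,(3/4)^{m}$, so $\|y\|\le C\eta_0$. From that time on we
apply Eq.~\eqref{eq:local}.

The controls stay within $O(\eta_0)$ of their target values throughout, and the
delay $t_0+1$ is absorbed by the inequality $\bar c<c$. A large $t_0$ proves
part (a), and $t_0=0$ proves part (b).\qed

\section{Proof of Theorem~\ref{thm:low}}\label{sec:low}

\subsection{Eliminating the controls}

The controls are not assumed small, so we remove them before linearizing. Define
\begin{equation}\label{eq:inv}
u=M_{10},\quad v=M_{11}-u^2,\quad
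\widetilde M=e^{-u(\alpha+\beta)-v\alpha\beta}M,\quad
W=-\widetilde M_{20},\quad
I_{ab}=\frac{\widetilde M_{ab}}{W^{m/2}}\quad(m\ge3).
\end{equation}
Then $\widetilde M_{10}=\widetilde M_{01}=\widetilde M_{11}=0$. At the target,
$u=1/(\kappa_0+1)$ and $W=u^2/(2\kappa_0+4)>0$. Near the target, each $I_{ab}$ is
thus a smooth function of finitely many moments.

The $I_{ab}$ are invariant under the flows generated by $V$, $U$ and $N$. For any
protocol, Eq.~\eqref{eq:hier} therefore gives
\begin{equation}\label{eq:Idot}
\dot I_{ab}=dI_{ab}|_M\,(Ay).
\end{equation}
The common kernel of the differentials $dI_{ab}|_{M^0}$ is spanned by $VM^0$,
$UM^0$ and $NM^0$. Indeed, $dI_{ab}(y)$ equals $W^{-m/2}y_{ab}$ plus terms of lower
degree, so an element of the kernel is determined by $(y_{10},y_{11},y_{20})$. The
three vectors belong to the kernel. They are independent, since they change
$(u,v,W)$ at the rates $(1,0,0)$, $(0,1,0)$ and $(u,2v,2W)$.

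\subsection{An entire function vanishing at the rates}

We may assume $c>0$. Let $\epsilon=\kappa_i-\kappa_0\to0$ along the given
sequence. By Eqs.~\eqref{eq:pars} and~\eqref{eq:lip},
$|y_{ab}(t)|\le C_{ab}|\epsilon|e^{-ct^3}$. The entries of
$\epsilon^{-1}\int_0^\infty e^{\zeta t}y(t)\,dt$ are entire and locally uniformly
bounded. By Montel's theorem and a diagonal argument, a subsequence converges to
an array $\hat y(\zeta)$ of entire functions, with
\begin{equation}\label{eq:growth}
|\hat y_{ab}(\zeta)|\le C_{ab}\exp\big[\sigma(c)(1+\re\zeta)^{3/2}\big]
\qquad(\re\zeta\ge0).
\end{equation}
The initial moments are rational in $\kappa_i$, so $y(0)/\epsilon$ has a limit
$y'$. Differentiating the stationary form of Eq.~\eqref{eq:hier} gives
\[
Ay'=NM^0+\frac{4}{\kappa_0\lambda_0^2}\,UM^0 .
\]

Multiply Eq.~\eqref{eq:Idot} by $e^{\zeta t}/\epsilon$ and integrate by parts.
For each fixed $(a,b)$ and $\zeta$, the terms beyond first order in $y$ contribute
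$O(\epsilon)$. In the limit, $-(\zeta+A)\hat y-y'$ lies in the common kernel:
\begin{equation}\label{eq:span}
-(\zeta+A)\hat y(\zeta)-y'=F_1(\zeta)\,VM^0+F_2(\zeta)\,NM^0+F_3(\zeta)\,UM^0 .
\end{equation}
The $F_s$ are fixed linear combinations of the entries of degree at most two of
the left side. They are entire and obey Eq.~\eqref{eq:growth} up to a factor
$C(1+|\zeta|)$.

The commutation relations $NA-AN=V$ and $AU=U(A-2\kappa_0)$ imply, for every mode
$j\ne(1,1)$,
\[
\ell_j(NM^0)=\frac{g_j}{\omega_j},\qquad \ell_j(UM^0)=0,\qquad
\ell_j(y')=-\frac{g_j}{\omega_j^2}.
\]
Apply $\ell_j$ to Eq.~\eqref{eq:span} at $\zeta=\omega_j$, and divide by
$g_j\ne0$. We find that
\[
F(\zeta)=\zeta^2F_1(\zeta)+\zeta F_2(\zeta)-1
\]
vanishes at $\omega_j$ for all $j\ne(1,1)$. It is not identically zero, since
$F(0)=-1$.

\subsection{Counting zeros}

Let $H\not\equiv0$ be holomorphic on $\{\re w\ge0,\ |w|\ge1\}$, with real zeros
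$w_j>1$. Carleman's formula~\cite{Boas} gives, as $R\to\infty$,
\begin{multline*}
\sum_{w_j<R}\Big(\frac1{w_j}-\frac{w_j}{R^2}\Big)
\le\frac1{2\pi}\int_1^R\Big(\frac1{s^2}-\frac1{R^2}\Big)\ln|H(is)H(-is)|\,ds\\
+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\ln|H(Re^{i\varphi})|\cos\varphi\,d\varphi+O(1).
\end{multline*}
Take $H(w)=F(w^{2/3})$. Its zeros $\omega_j^{3/2}$ are distinct and have counting
function $\nu R+O(R^{2/3})$. The left side is therefore at least
$\nu\ln R+O(1)$. Since $\ln|H(w)|\le C|w|$, the term from the semicircle is
bounded above. On the imaginary axis $\re w^{2/3}=|w|^{2/3}/2$, so
\[
\ln|H(\pm is)|\le2^{-3/2}\sigma(c)\,s+O(s^{1/3}).
\]
Comparing the coefficients of $\ln R$ gives $\pi\nu\le2^{-3/2}\sigma(c)$, that is,
\[
c\le\frac1{54\pi^2\nu^2}=\frac{\kappa_0^2}{6\pi^2}.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:res}}\label{sec:res}

The variables~\eqref{eq:inv} are defined near the target for any $\kappa_0$.
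Substitute them in Eq.~\eqref{eq:hier}. The multiples of
$(\alpha+\beta)\widetilde M$ and $\alpha\beta\widetilde M$ must cancel, because
$\widetilde M_{10}$ and $\widetilde M_{11}$ vanish at all times. What remains is
\[
\partial_t\widetilde M=
-\big[\kappa N+L^2+2u(\alpha-\beta)L+u^2(\alpha^2+\beta^2)\big]\widetilde M .
\]
With $x=u/\sqrt W$, this gives $\dot W/W=x^2-2\kappa-4$ and the closed system
\begin{equation}\label{eq:three}
\begin{aligned}
\dot I_{21}&=-4x-(\tfrac32x^2-5)\,I_{21},\\
\dot I_{30}&=4x-(\tfrac32x^2+3)\,I_{30},\\
\dot I_{22}&=2x^2+4xI_{21}-(2x^2-8)\,I_{22}.
\end{aligned}
\end{equation}
An active steady state of stiffness $\kappa$ is a rest point of this system with
$x=\sqrt{2\kappa+4}$.

Around the rest point for $\kappa_0=9$, write
\[
x=\sqrt{22}\,(1+e),\quad I_{21}=-\frac{\sqrt{22}}7(1+p_1),\quad
I_{30}=\frac{\sqrt{22}}9(1+p_2),\quad I_{22}=\frac{55+88p_3}{63}.
\]
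For small $d$, the variables $e,p_1,p_2,p_3$ are $O(d)$. The
system~\eqref{eq:three} becomes
\begin{align*}
\dot p_1&=-28p_1-38e-33e^2-(66e+33e^2)\,p_1,\\
\dot p_2&=-36p_2-30e-33e^2-(66e+33e^2)\,p_2,\\
\dot p_3&=-36p_3-e-9p_1+4e^2-9ep_1-(88e+44e^2)\,p_3 .
\end{align*}
Consider the function
\[
\mathcal G=27p_1-35p_2+24p_3-23p_1^2+65p_1p_2-54p_2^2 .
\]
Direct substitution gives
\begin{equation}\label{eq:lyap}
\dot{\mathcal G}+(36+88e)\,\mathcal G
=360e^2+176ep_1+460p_1^2-1820p_1p_2+1944p_2^2+O(d)\,(e^2+p_1^2+p_2^2).
\end{equation}
The quadratic form is positive definite, because
\[
\frac{176^2}{4\cdot360}+\frac{1820^2}{4\cdot1944}<448<460 .
\]
For $d\le d_0$ with $d_0$ small, the right side of Eq.~\eqref{eq:lyap} is
therefore nonnegative, and it is positive when $e\ne0$.

The initial steady state is a rest point of Eq.~\eqref{eq:three}, and it has
$e\neq0$ since $\kappa_i\ne9$. Evaluating Eq.~\eqref{eq:lyap} at this point shows
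that $\mathcal G(0)>0$. Integrating the inequality
$\dot{\mathcal G}\ge-(36+88e)\mathcal G$ along the protocol, we obtain
\[
Cd(t)\ge\mathcal G(t)\ge\mathcal G(0)\exp\Big[-36t-C\int_0^td(s)\,ds\Big].
\]
If $\exp(36t)\,d(t)$ tended to zero, $d$ would be integrable. The last inequality
would then bound $\exp(36t)\,d(t)$ away from zero, a contradiction.\qed

If the initial parameters and the controls lie in a small neighborhood of
$(9,\lambda_0)$, then $\eta(t)$ stays small and Eq.~\eqref{eq:deta} gives
$d\le d_0$. This is why part (a) of Theorem~\ref{thm:up} fails at $\kappa_0=9$, as
well as part (b).

\end{document}
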